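# BOUND IMPROVING SEQUENCES: EXPONENTIAL LOWER BOUNDS FOR SEMIDEFINITE RELAXATIONS WITH OBJECTIVE CUTS

Claude

*Autonomous unpublished manuscript*

**Table of contents**

1. Headings
2. Text: 2.1 Introduction; 2.2 The main result; 2.3 Some 0-1 problems; 2.4 Geometric interpretation; 2.5 Conclusions; 2.6 References

## 1. HEADINGS

### 1.1. TITLE

Bound improving sequences: exponential lower bounds for semidefinite relaxations with objective cuts

### 1.2. ABSTRACT

This note studies what a linear or semidefinite relaxation gains when its bound is fed back as a constraint on the objective function. The multipliers come from an arbitrary space fixed before the instance is known. Their coefficients are unrestricted, and bounds are not rounded.

The gain can be exponential. For an explicit family of quadratic 0-1 problems in $N$ variables, linear programs of size $O(N^3)$ give bounds converging geometrically to the optimum. Without the cut, a semidefinite relaxation needs size $2^{\Omega(N^{1/6})}$ to come within $1/20$.

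The main result limits such gains in the approximation of weighted Boolean constraint satisfaction problems. Sum-of-squares degree lower bounds, above logarithmic degree, give lower bounds on the size or the number of iterations of every relaxation with objective cuts. For 3-XOR and 3-SAT, improving on the trivial approximation requires size $2^{\Omega(N)}$ or $2^{\Omega(N)}$ iterations. The same size bound holds for testing the feasibility of a target value.

### 1.3. KEYWORDS

Lower Bounding, Objective Cuts, Extended Formulations, Semidefinite Programming, Sums of Squares

## 2. TEXT

### 2.1. INTRODUCTION

Consider the problem

$$v=\min\{f(x):x\in X\},\qquad(1)$$

where $X$ is the Boolean cube in $N$ variables. Bárcia [1] observed that a known bound $l(k)\le v$ can be put back into a dual problem as the redundant constraint $f(x)\ge l(k)$. This may give a better bound $l(k+1)$. Under a hypothesis on the level sets of $f$, and with an exact inner minimization, his sequence reaches $v$. He proposed deeper dual cuts as a way to make it efficient. We ask how far such feedback can go when the multipliers come from *any* linear or semidefinite relaxation of a given size.

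A *relaxation of size* $r$ is an $r$-dimensional space $U$ of real functions on $X$ that contains the constants. Let $\Sigma$ be the cone of sums of squares of elements of $U$. The *plain bound* is

$$\sup\{l: f-l\in\Sigma\}.\qquad(2)$$

This covers all extended formulations whose feasible region is independent of $f$. Indeed, by the factorization theorem [2], [3], [6], a formulation with $\rho\times\rho$ matrices proves its bounds by identities $f-l=\langle A,B(x)\rangle+a$. Here $a\ge0$, $A\succeq0$, $B(x)\succeq0$, and $B$ does not depend on $f$. The constants and the entries of $B(x)^{1/2}$ span a suitable $U$, with $r\le\rho^2+1$.

The *bound improving sequence* of the relaxation gives the cut a multiplier from the same cone:

$$l(k+1)=\sup\{l:\ f-l=\sigma_0+\sigma_1\,(f-l(k)),\ \ \sigma_0,\sigma_1\in\Sigma\}.\qquad(3)$$

We also allow a stronger move. A *window step* from $l$ to $l'\ge l$ is an identity on $X$ of the form

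$$\sigma_0+\sigma_1(f-l)+\sigma_2(l'-f)+\sigma_3(f-l)(l'-f)=0,\qquad(4)$$

with all $\sigma_i\in\Sigma$ and $\sigma_0>0$ everywhere. It shows that $f$ takes no value in $[l,l']$. A *level test* for $l'$ is the case $\sigma_1=\sigma_3=0$. It refutes the constraint $f\le l'$, as one does in a binary search on the objective.

Lower bounds on (2) for constraint satisfaction are due to Chan, Lee, Raghavendra and Steurer [4] and to Kothari, Meka and Raghavendra [5] in the linear case, and to Lee, Raghavendra and Steurer [6] in the semidefinite case. Exponential semidefinite bounds were recently obtained for matching [7] and, by Kothari and Lin [8], for constraint satisfaction; see also [9]. In (3) and (4), however, the instance enters the constraints, so these statements do not apply.

The difference matters. Chlamtáč, Friggstad and Georgiou [10] used the objective as a constraint to strengthen lift-and-project methods for set cover and knapsack. Kothari, O'Donnell and Schramm [11] proved lower bounds that survive such a constraint, for the sum-of-squares hierarchy on random instances. Sheshadri [12] gives lower bounds for another instance-dependent model, monotone circuits with linear programming gates.

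In Section 2.2 we prove lower bounds on (3) and (4) for arbitrary $U$ and arbitrary predicates. Section 2.3 applies them. It also shows that (3) and (4) can be exponentially stronger than (2).

### 2.2. THE MAIN RESULT

We write the cube as $\{-1,1\}^N$ and identify functions on it with multilinear polynomials. We put $z^S=\prod_{i\in S}z_i$. The symbol $\mathbb E$ is the uniform average unless another distribution is specified, and logarithms are to base 2.

Fix a family of Boolean predicates of arity at most $q$, one of them nonconstant. An *instance* is a convex combination of the violation indicators of these predicates, each applied to a tuple of distinct variables. Its value is thus the weighted fraction of violated constraints.

A *pseudo-expectation of degree* $D$ is a linear functional $\tilde E$ on polynomials of degree at most $D$, with $\tilde E1=1$ and $\tilde Ep^2\ge0$ whenever $\deg p\le D/2$. It satisfies the Cauchy–Schwarz inequality in that range. In particular $|\tilde Ez^S|\le1$ for $|S|\le D/2$.

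**THEOREM 1:** For $0<\varepsilon\le1/2$ there is $\gamma=\gamma(q,\varepsilon)>0$ with the following property. Let $g$ be an instance in $m$ variables with $\min g\ge s$. Suppose that $\tilde Eg\le c$ for a pseudo-expectation of degree $D\le m$. Let

$$\log(2m)\le K\le\gamma D,\qquad N\ge m\,(m/K)^{45}.$$

Then for every relaxation of size at most $2^K$ on $\{-1,1\}^N$ there is an instance $f$ with $\min f\ge s-\varepsilon$ such that, starting from any $l(0)\le0$:

(a) formula (3) needs at least $2^{\gamma D}$ iterations to reach $c+2\varepsilon$;

(b) any sequence of window steps needs at least $2^{\gamma D/K}$ steps to reach $c+2\varepsilon$. In particular there is no level test for $c+2\varepsilon$.

The proof uses five lemmas. The first two bring an arbitrary relaxation close to low degree. The next two build an approximate pseudo-expectation for each objective level in an interval. The last one turns (3) and (4) into statements about polynomials in one variable.

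The identity (4) is homogeneous and its terms may have very different magnitudes. We therefore need errors that are small *relative to each element of* $\Sigma$. For this we use radial isotropic position, as Forster [13] and Razborov and Sherstov [14] did for sign-rank. Lemma 1 is a standard form of it.

**LEMMA 1:** Let $U$ have size at most $r$. There are a nonzero function $w\ge0$ on $X$ and a vector-valued function $b$ with $\mathbb E\,bb^T=I$ and $|b(x)|^2\le r$, such that each $u\in U$ satisfies $\sqrt w\,u=\langle\xi,b\rangle$ for some constant vector $\xi$.

**PROOF:** Choose a nonempty $X'\subseteq X$ maximizing $|X'|/r'$, where $r'=\dim U|_{X'}$. Among the maximizers take one with the least $r'$. Let $e(x)\in\mathbb R^{r'}$ list the values of a basis of $U|_{X'}$. These vectors are nonzero because $1\in U$. By our choice, a subspace of dimension $j$ with $0<j<r'$ contains $e(x)$ for fewer than $j|X'|/r'$ points $x$.

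We claim that $\sum_{x\in X'}\log|Te(x)|$ has a minimum over matrices of determinant 1. It suffices to consider positive definite $T$. Take a sequence of them with eigenvalues $t_1\le\dots\le t_{r'}$ and $t_{r'}/t_1\to\infty$, and pass to a subsequence whose eigenbases converge. Let $n_j$ count the points with $e(x)$ in the span of the first $j$ limiting eigenvectors. Since $\sum_j\log t_j=0$, our sum is at least

$$\sum_{j<r'}\Big(\frac{j|X'|}{r'}-n_j\Big)\log\frac{t_{j+1}}{t_j}-O(1).$$

This tends to infinity, which proves the claim.

At a minimizer, stationarity says that $\sum_{x\in X'}(Te)(Te)^T/|Te|^2$ is a multiple of $I$. Put $w=r'|X|/(|X'|\,|Te|^2)$ and $b=\sqrt w\,Te$ on $X'$, and set both to zero elsewhere. Taking traces gives $\mathbb E\,bb^T=I$. Finally $|b|^2\le r'|X|/|X'|\le r$. //

Approximation by squares of low degree is the method of [6]. The next lemma is of the strength behind the exponential bounds in [7]–[9], and we claim no priority for it. For $x\in\{-1,1\}^{m\times n}$ and $y\in\{1,\dots,n\}^m$, write $x_y=(x_{1,y_1},\dots,x_{m,y_m})$.

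**LEMMA 2:** Let $\Lambda\ge1$ and $n\ge2\Lambda^4$. Let $b$ be a vector-valued function on $\{-1,1\}^{m\times n}$ with $|b|^2\le r$. There are $y$ and a matrix polynomial $F(z)=\sum_SF_Sz^S$ such that, in operator norm,

$$\|F_S\|\le\sqrt r\,\Lambda^{-|S|}\quad\text{and}\quad F(z)^TF(z)=\mathbb E[bb^T\mid x_y=z].$$

**PROOF:** Let $x_i$ be the $i$-th row of $x$. Put

$$J_i(z)=(1,z_i/\Lambda)^T\otimes\dots\otimes(1,z_1/\Lambda)^T\otimes I.$$

We choose $y_1,y_2,\dots$ in turn, together with matrices $Q_i(x_{i+1},\dots,x_m)\succeq0$ satisfying $\mathbb E\operatorname{tr}Q_i^2\le r^2$ and

$$J_i^TQ_iJ_i=\mathbb E[bb^T\mid x_{1,y_1}=z_1,\dots,x_{i,y_i}=z_i,\ x_{i+1},\dots,x_m].$$

Start with $Q_0=bb^T$. Given $Q_i$ and a column $\ell$, let $Q_\pm$ be the average of $Q_i$ over $x_{i+1}$ conditional on $x_{i+1,\ell}=\pm1$. Put

$$A=\tfrac12(Q_+^{1/2}+Q_-^{1/2}),\quad Z=\tfrac12(Q_+^{1/2}-Q_-^{1/2}),\quad Q^{(\ell)}=[A,\ \Lambda Z]^T[A,\ \Lambda Z].$$

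Since $(A\pm Z)^2=Q_\pm$, the matrix $Q^{(\ell)}$ satisfies the required identity for $y_{i+1}=\ell$.

The mean of $Q_i$ over $x_{i+1}$ is $\bar Q=A^2+Z^2$, so $\operatorname{tr}A^4\le\operatorname{tr}\bar Q^2$. Its Fourier coefficient at $x_{i+1,\ell}$ is $\Delta_\ell=AZ+ZA$. As $A\succeq0$, we have $\operatorname{tr}(AZAZ)\ge0$, and so $\operatorname{tr}\Delta_\ell^2\ge2\operatorname{tr}A^2Z^2$. In an eigenbasis of $Z$, the relations $A\pm Z\succeq0$ give $(A^2)_{jj}\ge A_{jj}^2\ge Z_{jj}^2$, and so $\operatorname{tr}Z^4\le\operatorname{tr}A^2Z^2$. Therefore

$$\operatorname{tr}(Q^{(\ell)})^2=\operatorname{tr}(A^2+\Lambda^2Z^2)^2\le\operatorname{tr}\bar Q^2+2\Lambda^4\operatorname{tr}\Delta_\ell^2.$$

The average over $\ell$ is at most $\operatorname{tr}\bar Q^2+\sum_\ell\operatorname{tr}\Delta_\ell^2$. By Bessel's inequality this is at most $\mathbb E_{x_{i+1}}\operatorname{tr}Q_i^2$. After averaging over the remaining rows, some $\ell$ has $\mathbb E\operatorname{tr}(Q^{(\ell)})^2\le r^2$. Take $Q_{i+1}=Q^{(\ell)}$.

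At the end $\|Q_m\|\le r$, and $F=Q_m^{1/2}J_m$ has both properties. //

We now prepare the instance $g$ of Theorem 1. By conditioning and adding noise, we make its objective sharply concentrated and the pseudo-expectation positive definite.

**LEMMA 3:** There is $\gamma_1=\gamma_1(q,\varepsilon)\in(0,1/2]$ with the following property. Suppose $d=\lfloor\gamma_1D\rfloor\ge1$. After fixing some variables of $g$, there are a number $0\le c'\le\min(1,c+\varepsilon)$ and a pseudo-expectation $E$ of degree $4qd$ in the remaining variables $z$ such that

$$E\,Y^{2d}\le4^{-d},\quad\text{where }Y=8(1-\varepsilon)(g-c')/\varepsilon.\qquad(5)$$

Moreover, for a constant $\delta=\delta(q,\varepsilon)>0$,

$$E\,p^2\ge\Big(\frac{\delta j}{em}\Big)^j\,\mathbb E\,p^2\quad\text{whenever }\deg p\le j,\ \ 1\le j\le d.\qquad(6)$$

**PROOF:** We may assume $c\le1$. The constant $\delta\le1/2$ is chosen below. Then $\gamma_1$ is taken small enough for all the degrees used, which are $O(qd/\delta^2)$, to be admissible for $\tilde E$.

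Let $\nu_i$ be the total weight of the constraints containing variable $i$, so that $\sum\nu_i\le q$. The set $H=\{i:\nu_i>\delta/d\}$ has at most $qd/\delta$ elements. Put $t=\lceil d/\delta^2\rceil$. For each assignment $\omega$ to $H$ and each $0\le i\le t$, define

$$W_{\omega,i}=\mathbf 1[z_H=\omega]\binom ti g^i(1-g)^{t-i}.$$

Each $W_{\omega,i}$ is a nonnegative combination of indicators depending on at most $|H|+qt$ variables, and an indicator is its own square. Also $\sum W_{\omega,i}=1$ and $\sum(i/t)W_{\omega,i}=g$. Thus the numbers $\tilde EW_{\omega,i}$ form a probability distribution. By Markov's inequality it gives mass at least $\varepsilon/2$ to the pairs with $i/t\le c+\varepsilon$.

We have $\sum W_{\omega,i}(g-i/t)^{2d}=M(g)$, where $M(\theta)$ is the central moment of order $2d$ of $\mathrm{Bin}(t,\theta)/t$. Hoeffding's inequality gives $M\le2\,d!/(2t)^d\le\delta^{2d}$ on $[0,1]$. By the Markov–Lukács theorem, $\delta^{2d}-M(\theta)$ is a sum of squares plus $\theta(1-\theta)$ times a sum of squares, with degrees at most $t+2d+1$. Hence $\tilde EM(g)\le\delta^{2d}$.

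Consequently some pair with $\tilde EW_{\omega,i}>0$ and $c'=i/t\le c+\varepsilon$ yields a pseudo-expectation $E_0[h]=\tilde E[W_{\omega,i}h]/\tilde EW_{\omega,i}$, of degree $4qd$, with

$$E_0(g-c')^{2d}\le(2/\varepsilon)\,\delta^{2d}.$$

Fix $z_H=\omega$. This substitution changes no value of $E_0$.

For the remaining variables take independent signs $\eta_i$, equal to $-1$ with probability $\delta$. Put $E[h]=\mathbb E_\eta E_0[h(z\eta)]$, the product being coordinatewise. Let $V=\sum_{\eta_i=-1}\nu_i$. The absolute values of the Fourier coefficients of $g(z\eta)-g(z)$ sum to at most $2^qV$. Hence

$$E_0\big(g(z\eta)-g(z)\big)^{2d}\le(2^qV)^{2d}.$$

Since $d\nu_i/\delta\le1$, we have $\mathbb E_\eta e^{dV/\delta}\le\prod(1+2d\nu_i)\le e^{2qd}$. As $V^{2d}\le(2\delta)^{2d}e^{dV/\delta}$, this gives $\mathbb E_\eta V^{2d}\le(2e^q\delta)^{2d}$. The nonnegative binary form $4^d(A^{2d}+B^{2d})-(A+B)^{2d}$ is a sum of squares. It follows that $E(g-c')^{2d}\le(C\delta)^{2d}$ with $C=C(q,\varepsilon)$. A small $\delta$ gives (5).

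For (6), put $\rho=1-2\delta$ and $p_T(z)=(\partial_Tp)(\rho z)$, where $\partial_T$ differentiates once in each variable of $T$. The variance of $\eta_i$ is $4\delta(1-\delta)\ge2\delta$. Taylor expansion about $\rho z$ gives

$$E\,p^2\ge\sum_T(2\delta)^{|T|}E_0\,p_T^2,\qquad \hat p(S)=\sum_{T\supseteq S}p_T(z)\,(-\rho z)^{T\setminus S}.$$

There are at most $(em/j)^j$ sets $T$ with $|T|\le j$. Apply Cauchy–Schwarz to the second formula and sum over $S$:

$$\mathbb E\,p^2\le(em/j)^j\sum_T2^{|T|}E_0\,p_T^2\le(em/\delta j)^j\,E\,p^2.\quad//$$

Next we add $m$ new variables to absorb the remaining fluctuation of $g$. Call them $\beta_i\in\{-1,1\}$, and put $t_i=(1-\beta_i)/2$ and $\bar t=\frac1m\sum t_i$. Define

$$\phi(z,\beta)=Y(z)+8\bar t-4,\quad\text{so that}\quad(1-\varepsilon)g+\varepsilon\bar t=(1-\varepsilon)c'+\varepsilon(\phi+4)/8.\qquad(7)$$

Thus $\phi$ is the padded objective in new units. The levels $\phi\in[-1,1]$ correspond to values strictly between $0$ and $c+2\varepsilon$.

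We use two published facts.

* Define a linear functional by $G_\theta(\prod_{i\in A}t_i)=\prod_{i=0}^{|A|-1}\frac{\theta m-i}{m-i}$. Grigoriev's knapsack theorem [15], [16] gives $G_\theta(p^2)\ge0$ for $\theta\in[1/4,3/4]$ and $\deg p\le m/4$.
* A real symmetric matrix polynomial in one variable, of degree at most $2d$ and positive semidefinite on $\mathbb R$, equals $T^TT$ for a rectangular real matrix polynomial $T$ of degree at most $d$ [17].

For a scalar or vector-valued function $p$ and $\lambda\ge1$, write $\|p\|_{(\lambda)}=\sum_S\lambda^{|S|}|\hat p(S)|$. This norm is submultiplicative for products and for inner products.

**LEMMA 4:** There are linear functionals $L_\zeta$ on the functions of $(z,\beta)$, with values that are real polynomials in $\zeta$, such that:

(i) $|L_\zeta h|\le2\|h\|_{(10)}$ for complex $|\zeta|\le7$;

(ii) $L_\zeta((\phi-\zeta)h)=0$ if $\deg h\le d-q$;

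(iii) $L_\zeta|p|^2\ge-2\cdot4^{-d}\|p\|_{(10)}^2$ for $\zeta\in[-1,1]$ and vector-valued $p$ with $\deg p\le d/2$;

(iv) if $\deg p\le j$ and $1\le j\le d/2$, then, for an absolute constant $C_0\ge1$,

$$\frac12\int_{-1}^1L_\zeta|p|^2\,d\zeta\ \ge\ \Big(\frac{\delta j}{C_0em}\Big)^j\,\mathbb E|p|^2-2\cdot4^{-d}\|p\|_{(10)}^2.$$

**PROOF:** Put $\theta=1/2+(\zeta-Y)/8$. Define

$$L_\zeta(z^S\beta^A)=E\big[z^S\,G_\theta(\beta^A)\big]\quad\text{if }|S|+|A|\le d,$$

and let $L_\zeta$ vanish on the other monomials. The definition of $G_\theta$ gives $G_\theta((\bar t-\theta)h)=0$ for $\deg h<m$. Since $\phi-\zeta=8(\bar t-\theta)$, this proves (ii).

For $|A|\le d\le m/2$, each factor in the definition of $G_\theta$ has modulus at most $2|\theta|+1$. Hence, for real $Y$ and $|\zeta|\le7$,

$$|G_\theta(\beta^A)|\le(3+4|\theta|)^{|A|}\le\big(10\max(1,|Y|)\big)^{|A|}.\qquad(8)$$

So $100^{|A|}(1+Y^{2d})-|G_\theta(\beta^A)|^2$ is a nonnegative real polynomial in $Y$, and thus a sum of squares. Now (5) and Cauchy–Schwarz give (i).

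For the other claims, index the monomials of $p$ by $\alpha=(S,A)$. Put $\pi_\alpha=10^{|S|+|A|}|\hat p(\alpha)|$, and let $\chi$ be the vector with entries $\chi_\alpha=z^S$. Suppose that a symmetric matrix polynomial $M(Y)$ of degree at most $2d$ satisfies

$$M(Y)\succeq0\ \text{ for }|Y|\le1,\qquad|M_{\alpha\alpha'}(Y)|\le2\pi_\alpha\pi_{\alpha'}Y^{2d}\ \text{ for }|Y|>1.\qquad(9)$$

Then $M(Y)+2Y^{2d}\|p\|_{(10)}\operatorname{diag}(\pi_\alpha)$ is positive semidefinite on $\mathbb R$, by diagonal dominance when $|Y|>1$. Write it as $T^TT$. From $E|T(Y)\chi|^2\ge0$ and (5) we get

$$E[\chi^TM(Y)\chi]\ge-2\cdot4^{-d}\|p\|_{(10)}^2.\qquad(10)$$

Take $M^\zeta_{\alpha\alpha'}=\langle\hat p(\alpha),\hat p(\alpha')\rangle\,G_\theta(\beta^A\beta^{A'})$. When $\zeta,Y\in[-1,1]$ we have $\theta\in[1/4,3/4]$. So (9) follows from Grigoriev's theorem and (8), and (10) is claim (iii).

For (iv), a polynomial of degree at most $2j$ has maximum modulus on $[0,1]$ at most $C_0^j$ times its mean modulus on any subinterval of length $1/4$. To see this, expand it in the Legendre polynomials of that subinterval. The uniform average over $\beta$ is a convex combination of the functionals $G_{i/m}$, $0\le i\le m$. Hence, for $|Y|\le1$ and any vector-valued $h(\beta)$ of degree at most $j$,

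$$\frac12\int_{-1}^1G_\theta|h|^2\,d\zeta\ge C_0^{-j}\,\mathbb E|h|^2.$$

Let $M^*_{\alpha\alpha'}=\langle\hat p(\alpha),\hat p(\alpha')\rangle\mathbf 1[A=A']$. The last inequality and (8) show that $\frac12\int M^\zeta d\zeta-C_0^{-j}M^*$ satisfies (9). Apply (10) to it. Finally $\chi^TM^*\chi=\mathbb E_\beta|p|^2$, and (6), applied to each coordinate of the coefficient of each $\beta^A$ in $p$, gives (iv). //

From now on put $R=m/K$. Since $R\ge1/\gamma$ and $K\ge\log(2m)$, a small $\gamma$ makes both $R$ and $K$ larger than any required constant depending on $q$ and $\varepsilon$. We also arrange that

$$d\ge400\gamma D\ge400K.$$

**LEMMA 5:** Let $U$ be as in Theorem 1. There are an instance $f$ with $\min f\ge s-\varepsilon$, and a subcube $X_0$ on which $f$ is the function (7) of suitably selected variables $(z,\beta)$. There are also a nonzero weight $w\ge0$ on $X_0$ and a linear map $h\mapsto H_h$ from functions on $X_0$ to real polynomials in $\zeta$, with the following properties. For $\sigma\in\Sigma$ put $\mu(\sigma)=\mathbb E_{X_0}[w\sigma]$. Then:

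(i) $|H_\sigma(\zeta)|\le2^{5K}\mu(\sigma)$ for complex $|\zeta|\le7$;

(ii) $H_\sigma\ge-2^{-d}\mu(\sigma)$ on $[-1,1]$;

(iii) $|H_{\psi(\phi)\sigma}-\psi H_\sigma|\le2^{-d}\mu(\sigma)$ on $[-1,1]$, for each polynomial $\psi$ of degree at most 2 with coefficients in $[-2,2]$;

(iv) $\max_J|H_\sigma|\ge(\tau/20)^{10K}\mu(\sigma)$ for each interval $J\subseteq[-1,1]$ of length $\tau>0$.

**PROOF:** Put $\lambda=10R^{10}$, $\Lambda=4R\lambda$ and $n=\lceil2\Lambda^4\rceil$. Assign a row of $n$ coordinates of $X$ to each of the at most $2m$ variables $(z,\beta)$. Reserve one coordinate for each variable fixed in Lemma 3, and $q-1$ further coordinates. This uses at most $2mn+m+q\le mR^{45}$ coordinates.

A nonconstant predicate becomes a single literal when all its arguments but one are suitably fixed. Define $X_0$ by fixing the $q-1$ further coordinates in this way, the variables of Lemma 3 to their values, and all unused coordinates arbitrarily. Reversing the sign convention in the $\beta$ rows if necessary, each selection $y$ of one coordinate per row gives an instance $f_y$ that equals (7) at $(z,\beta)=x_y$ on $X_0$. It consists of a copy of $g$ with weight $1-\varepsilon$ and $m$ more constraints of weight $\varepsilon/m$ each. So $\min f_y\ge(1-\varepsilon)\min g\ge s-\varepsilon$.

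Apply Lemma 1 to $U|_{X_0}$ and then Lemma 2, obtaining $w$, $y$ and $F$. Take $f=f_y$ and

$$H_h(\zeta)=L_\zeta\big(\mathbb E[wh\mid x_y=(z,\beta)]\big).$$

We first prove (i)–(iii) together with

$$\frac12\int_{-1}^1H_\sigma\,d\zeta\ge2^{-5K}\mu(\sigma).\qquad(11)$$

These four statements are preserved by nonnegative combinations, and they are trivial when $\mu(\sigma)=0$. So assume $\sigma=u^2$ and $\mu(\sigma)=1$. Then $\sqrt w\,u=\langle\xi,b\rangle$ with $|\xi|=1$. The function $P=F\xi$ satisfies

$$H_\sigma=L_\zeta|P|^2,\qquad\mathbb E|P|^2=1,\qquad\|P\|_{(\lambda)}\le2^{K/2}\Big(1+\frac1{4R}\Big)^{2m}\le2^{2K}.$$

Lemma 4(i) gives (i). Let $P_i$ be the part of $P$ of degree at most $i$. Then $\|P-P_i\|_{(10)}\le2^{2K}R^{-10i}$, and hence

$$\big|H_\sigma-L_\zeta|P_i|^2\big|\le4\cdot2^{4K}R^{-10i}\quad\text{on }[-1,1].\qquad(12)$$

With $i=\lfloor d/2\rfloor$, Lemma 4(iii) gives (ii).

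For (iii), note that $\psi(\phi)-\psi(\zeta)$ is $\phi-\zeta$ times a function of degree at most $q$. By Lemma 4(ii), only the part of $|P|^2$ of degree above $d-2q$ contributes. Since $\|\phi\|_{(10)}$ is bounded in terms of $q$ and $\varepsilon$, the contribution is at most $C(q,\varepsilon)\,2^{4K}R^{-10(d-2q)}\le2^{-d}$.

For (11), take $j=\lceil K/\log R\rceil$. As $R\le m\le2^K$, we have $2^K\le R^j\le2^{2K}$. Also $m/j\le R\log R$, so

$$(\delta j/C_0em)^j\ge R^{-2j}\ge2^{-4K}.$$

Moreover $\|P-P_j\|_{(10)}\le2^{-8K}$, so $\mathbb E|P_j|^2\ge1/2$. By Lemma 4(iv) and (12), the left side of (11) is at least

$$2^{-4K-1}-2\cdot4^{-d}\,2^{4K}-4\cdot2^{-6K}\ge2^{-5K}.$$

Finally we prove (iv) for any $\sigma\in\Sigma$ with $\mu(\sigma)=1$. Let $\zeta_0$ be the centre of $J$. Let $M(\rho)$ be the maximum of $|H_\sigma(\zeta_0+\tau(\omega+\omega^{-1})/4)|$ on the circle $|\omega|=\rho$. Then $M(1)=\max_J|H_\sigma|$. The ellipse traced for $\rho=10/\tau$ surrounds $[-1,1]$, so $M(10/\tau)\ge2^{-5K}$ by (11). The ellipse for $\rho=20/\tau$ lies in $|\zeta|\le7$, so $M(20/\tau)\le2^{5K}$. Hadamard's three circles theorem gives

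$$\log M(1)\ge\log\tfrac{20}\tau\,\log M(\tfrac{10}\tau)-\log\tfrac{10}\tau\,\log M(\tfrac{20}\tau)\ge-10K\log\tfrac{20}\tau.\quad//$$

**PROOF OF THEOREM 1:** Take $f$ from Lemma 5, restrict all identities to $X_0$, and measure bounds in the units of $\phi$. By (7), a sequence going from $l(0)\le0$ to $c+2\varepsilon$ must cross $[-1,1]$. Write $\eta=2^{-d}$.

*Part (b).* If (4) holds for an interval, an identity of the same form holds for each subinterval: expand the factors about the new endpoints. So consider an identity for $[\alpha,\alpha']\subseteq[-1,1]$, of length $3\tau>0$. It reads $\sum_{i=0}^3\psi_i(\phi)\sigma_i=0$, where

$$\psi_0=1,\quad\psi_1=\zeta-\alpha,\quad\psi_2=\alpha'-\zeta,\quad\psi_3=\psi_1\psi_2.$$

Let $\mu^*=\max_i\mu(\sigma_i)$. It is positive because $\sigma_0>0$.

On the middle third of the interval, $\tau^2\le\psi_i\le2$. By Lemma 5(ii) and (iii), the four terms $\psi_iH_{\sigma_i}$ are there each at least $-2\eta\mu^*$, and their sum is at most $4\eta\mu^*$. Each therefore has modulus at most $10\eta\mu^*$. Apply Lemma 5(iv) to a $\sigma_i$ attaining $\mu^*$:

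$$\tau^2(\tau/20)^{10K}\le10\eta,\quad\text{and so}\quad\tau\le20\cdot2^{-d/(11K)}.$$

Covering $[-1,1]$ thus takes at least $2^{d/(11K)}/30\ge2^{\gamma D/K}\ge2$ steps. A level test for $c+2\varepsilon$ would cover it in one.

*Part (a).* Apply Lemma 5 to the constant function $1$, for which $\mu(1)>0$. Since $40^{-10K}\ge2^{-54K}$, parts (iv) and (ii) give a point $\zeta_0\in[-1,-1/2]$ with $H_1(\zeta_0)\ge2^{-54K}\mu(1)$. Part (i) and Cauchy's estimate give $|H_1'|\le2^{5K}\mu(1)$ on $[-1,1]$. Hence

$$H_1\ge2^{-55K}\mu(1)\quad\text{on }J_0=[\zeta_0,\ \zeta_0+2^{-60K}]\subseteq[-1,0].\qquad(13)$$

We claim that if $\alpha\le\max J_0$ and

$$(\alpha'-\phi)+\sigma_0+(\phi-\alpha)\sigma_1=0,\qquad\sigma_0,\sigma_1\in\Sigma,\qquad(14)$$

then $\alpha'\le\max(\alpha,\zeta_0)+2^{116K-d}$.

Raising $\alpha$ or lowering $\alpha'$ preserves the form of (14), since the change can be absorbed in $\sigma_0$. We may therefore assume $\alpha\in J_0$ and $\alpha\le\alpha'\le1$. Let $\mu^*$ be the largest of $\mu(1)$, $\mu(\sigma_0)$ and $\mu(\sigma_1)$. By Lemma 5(iii),

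$$\big|(\alpha'-\zeta)H_1+H_{\sigma_0}+(\zeta-\alpha)H_{\sigma_1}\big|\le3\eta\mu^*\quad\text{on }[-1,1].\qquad(15)$$

We first use levels above $\alpha$ to bound the multipliers. On $[1/2,1]$ we have $1/2\le\zeta-\alpha\le2$. By (15) and Lemma 5(i) and (ii), each of $|H_1|$, $|H_{\sigma_0}|$ and $|H_{\sigma_1}|$ is there at most $2^{5K+2}\mu(1)+8\eta\mu^*$. By Lemma 5(iv), one of them reaches $2^{-54K}\mu^*$. It follows that $\mu^*\le2^{60K}\mu(1)$.

Now put $\zeta=\alpha$ in (15). This gives $(\alpha'-\alpha)H_1(\alpha)\le4\eta\mu^*$. With (13) we obtain $\alpha'-\alpha\le2^{116K-d}$, as claimed.

The claim passes to the supremum in (3). Crossing $J_0$ therefore takes at least $2^{d-176K}\ge2^{\gamma D}$ iterations. //

### 2.3. SOME 0-1 PROBLEMS

#### 2.3.1. Problems Built From Random Constraints

We use the theorem of Grigoriev [18] and Schoenebeck [19], in the following form. For every $\varepsilon>0$ there is $\kappa>0$ such that, for all large $m$, some 3-XOR instance $g$ in $m$ variables has $\min g\ge1/2-\varepsilon$ and a pseudo-expectation of degree $\lfloor\kappa m\rfloor$ with $\tilde Eg=0$. The same holds for 3-SAT with $1/8$ in place of $1/2$.

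**THEOREM 2:** For every $\varepsilon>0$ there is $a>0$ such that the following holds for large $N$. In each case below, every relaxation of the stated size has a weighted 3-XOR instance with $v\ge1/2-\varepsilon$ on which the stated method, started at $0$, fails to reach the bound $\varepsilon$.

| Method | Size at most | Number of steps at most |
|---|---|---|
| Bound improving sequence (3) | $2^{aN}$ | $2^{aN}$ |
| Level tests | $2^{aN}$ | unlimited |
| Window steps (4) | $2^{N^{1/50}}$ | $2^{N^{1/50}}$ |

The same holds for weighted 3-SAT with $v\ge1/8-\varepsilon$.

**PROOF:** Assume $\varepsilon\le1/2$. Use the instances above and Theorem 1, both with $\varepsilon/2$, and with $c=0$ and $D=\lfloor\kappa m\rfloor$. For the first two rows take $K=\gamma D$. Then $m/K$ is bounded, so we can take $m=\Omega(N)$. For the third row take $m=\lfloor N^{1/24}\rfloor$ and $K=\sqrt m$. Both $K$ and $\gamma D/K$ are then $\Omega(N^{1/48})$. //

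A random assignment violates on average a fraction $1/2$ of the constraints in 3-XOR and $1/8$ in 3-SAT, so these gaps are the largest possible. The order $N$ of the exponent in the size bounds is also optimal, since the space of all functions has size $2^N$ and is exact.

#### 2.3.2. Problems With Arbitrary Predicates

**THEOREM 3:** Fix the predicates, numbers $c$ and $s$, and $0<\varepsilon\le1/2$. Suppose that for every $N$ some relaxation of polynomial size reaches $c+2\varepsilon$ from $0$, in polynomially many window steps, on all weighted instances with $v\ge s-\varepsilon$. Then, for large $m$, there is $D=O(\log^2m)$ such that every instance $g$ in $m$ variables with $\min g\ge s$ has $\tilde Eg>c$ for all pseudo-expectations of degree $D$.

**PROOF:** Let the size and the number of steps be at most $N^A$, with $A\ge1$. Take $N=m^{46}$, $K=46A\log m$ and $D=\lceil2K^2/\gamma\rceil$. For large $m$ these values are admissible in Theorem 1. If $\tilde Eg\le c$, then part (b) requires $2^{2K}>N^A$ steps, a contradiction. //

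#### 2.3.3. A Problem Where The Cut Gives An Exponential Saving

Write the cube as $\{0,1\}^N$. For nonempty $A\subseteq\{1,\dots,N\}$ let

$$f_A=(t-1)(t-2),\qquad t=\sum_{i\in A}x_i.$$

Here $v=0$. The sum-of-squares degree of this function is studied in [16] and [20]. The interpolation on square nodes used below follows Špalek [21].

**THEOREM 4:** (a) Let $U$ consist of the polynomials of degree at most 3. For every $A$, formula (3) started at $l(0)=-2N$ gives $l(k)\ge-2N(1-1/N)^k$. Also, every $l<0$ has a level test. Only nonnegative combinations of products of at most three factors $x_i$ or $1-x_i$ are needed as multipliers, so linear programs of size $O(N^3)$ suffice.

(b) Any relaxation with $f_A+1/20\in\Sigma$ for all $A$ has size $2^{\Omega(N^{1/6})}$.

**PROOF:** (a) For $\rho>0$,

$$(2t+\rho)(f_A+\rho)=\sigma+\rho(2+\rho),\qquad\sigma=2t(t-1)(t-2)+\rho\,t(t-1).$$

On the cube, $\sigma$ is a nonnegative combination of monomials of degrees 2 and 3. The identity is therefore a level test for $-\rho$. It also gives

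$$f_A+\rho\,\frac{2N-2}{2N+\rho}=\frac{\sigma}{2N+\rho}+\frac{2(N-t)}{2N+\rho}\,(f_A+\rho).$$

So one iteration takes $-\rho$ to at least $-\rho(1-1/N)$.

(b) Let $U$ have size $r$. Choose $r$ points maximizing the absolute determinant of the evaluation matrix, and let $b$ list the Lagrange basis for these points. By Cramer's rule $|b_i|\le1$, so $|b|^2\le r$.

Take $d=\lfloor\sqrt{m/20}\rfloor$, $\Lambda=8m/d$ and $n=\lceil2\Lambda^4\rceil=O(m^2)$, with $m=\Theta(N^{1/3})$ chosen so that $mn\le N$. Fix the unused variables and apply Lemma 2. Let $A$ be the set of the $m$ selected coordinates.

Write $f_A+1/20=|Cb|^2$ for a constant matrix $C$. Evaluation at the interpolation points shows that the squared Frobenius norm of $C$ is at most $rm^2$. Regard $P=FC^T$ as a vector-valued function. Then

$$|P|^2=(t-1)(t-2)+1/20,\qquad|\hat P(S)|\le rm\Lambda^{-|S|}.$$

Its part $P_d$ of degree at most $d$ satisfies, at every point,

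$$|P-P_d|\le rm\,2^{-d}(1+2/\Lambda)^m\le rm\,(2/3)^d.$$

Suppose this is at most $1/100$. Project $P_d$ on the direction of $P$ at the point with $t=0$, and average over points with equal $t$. We get a polynomial $p(t)$ of degree at most $d$ with

$$p(0)\ge1.4,\qquad|p(1)|,|p(2)|\le1/4,\qquad|p(t)|\le t\ \ (t=3,\dots,m).$$

Express $p(0)$ by Lagrange interpolation at the nodes $1$, $2$ and $t_i=20i^2$, $1\le i\le d$. The weights at $1$ and $2$ have moduli $2/\prod(1-1/t_i)\le2/0.9$ and $1/\prod(1-2/t_i)\le1/0.8$. The weight at $t_i$ has modulus

$$\frac{2}{(t_i-1)(t_i-2)}\cdot\frac{2\,(d!)^2}{(d+i)!\,(d-i)!}\le\frac{4.7}{t_i^2}.$$

Hence $p(0)\le3.5/4+4.7\sum1/t_i<1.3$, a contradiction. Thus $r>(3/2)^d/(100m)=2^{\Omega(N^{1/6})}$. //

### 2.4. GEOMETRIC INTERPRETATION

In [1] the sequence can stop at a level $p<v$ when the convexified level set appears feasible although none of its points is. Lemma 5 gives an approximate conic counterpart of this situation.

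One may read $H_\sigma(\zeta)$ as the mass that the multiplier $\sigma$ puts on the level set $\{\phi=\zeta\}$. When $s>c+3\varepsilon$ these level sets are empty for all $\zeta\in[-1,1]$. The relaxation nevertheless behaves almost as if each contained points: squares have nearly nonnegative mass, and multiplication by the objective acts nearly as multiplication by the level.

A multiplier could escape this obstruction by putting almost no mass on the window to be crossed. Lemma 5(iv) shows that in a small relaxation this is possible only for a very short window.

In Theorem 4 the gap is of order $1$ while the objective ranges up to order $N^2$. Theorem 1 concerns gaps that are a fixed fraction of the range, which leave room for the padding in (7).

### 2.5. CONCLUSIONS

Objective cuts can make small linear programs stronger than semidefinite formulations of size $2^{N^{\Omega(1)}}$ without them. For the approximation of weighted 3-XOR and 3-SAT, however, the exponential barrier survives both the sequence (3) and level tests, whatever space of multipliers is fixed in advance.

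The lower bounds have two restrictions. The space $U$ may not depend on the instance, so the exact knapsack subproblem of [1] is not covered. Rounding a bound by integrality of the objective is not an allowed step.

Theorem 1 shows that progress is exponentially slow; it does not show that the sequence stops. A proof that some level below $v$ is an exact fixed point of (3), for every relaxation of subexponential size, is the natural next question.

### 2.6. REFERENCES

[1] Bárcia, P. 'Bound improving sequences: a tool for discrete programming', Working Paper 18, Faculdade de Economia, Universidade Nova de Lisboa, 1984.

[2] Yannakakis, M. 'Expressing combinatorial optimization problems by linear programs', J. Comput. System Sci. 43, 1991.

[3] Gouveia, J., Parrilo, P., Thomas, R. 'Lifts of convex sets and cone factorizations', Math. Oper. Res. 38, 2013.

[4] Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D. 'Approximate constraint satisfaction requires large LP relaxations', J. ACM 63, 2016.

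[5] Kothari, P., Meka, R., Raghavendra, P. 'Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs', STOC 2017.

[6] Lee, J.R., Raghavendra, P., Steurer, D. 'Lower bounds on the size of semidefinite programming relaxations', STOC 2015.

[7] OpenAI, 'Exponential PSD rank of positively shifted matching matrices', preprint, 2026.

[8] Kothari, P., Lin, A.D. 'Exponential lower bounds on semidefinite programming relaxations for CSPs', arXiv:2612.02300, 2026.

[9] 'Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence', arXiv:2612.35578, 2026.

[10] Chlamtáč, E., Friggstad, Z., Georgiou, K. 'Lift-and-project methods for set cover and knapsack', WADS 2013.

[11] Kothari, P., O'Donnell, R., Schramm, T. 'SOS lower bounds with hard constraints: think global, act local', ITCS 2019, arXiv:1809.01207.

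[12] Sheshadri, K. 'Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares', arXiv:2607.23471, 2026.

[13] Forster, J. 'A linear lower bound on the unbounded error probabilistic communication complexity', J. Comput. System Sci. 65, 2002.

[14] Razborov, A., Sherstov, A. 'The sign-rank of AC⁰', SIAM J. Comput. 39, 2010.

[15] Grigoriev, D. 'Complexity of Positivstellensatz proofs for the knapsack', Comput. Complexity 10, 2001.

[16] Lee, T., Prakash, A., de Wolf, R., Yuen, H. 'On the sum-of-squares degree of symmetric quadratic functions', CCC 2016.

[17] Choi, M.D., Lam, T.Y., Reznick, B. 'Real zeros of positive semidefinite forms I', Math. Z. 171, 1980.

[18] Grigoriev, D. 'Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity', Theoret. Comput. Sci. 259, 2001.

[19] Schoenebeck, G. 'Linear level Lasserre lower bounds for certain k-CSPs', FOCS 2008.

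[20] Kaniewski, J., Lee, T., de Wolf, R. 'Query complexity in expectation', ICALP 2015.

[21] Špalek, R. 'A dual polynomial for OR', arXiv:0803.4516, 2008.
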